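# A Polynomial-Time Algorithm for Minimal Input/Output/Order Disturbance Decoupling over Networks of Linear Subsystems with Time-Varying Self-Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of linear subsystems of arbitrary dimensions, whose state matrix is affine in measured and unmeasured time-varying parameters. Each sensor and each actuator uses one freely chosen direction inside one subsystem. Suppose that the parameters include a self-loop at every subsystem, except possibly one. We then compute, in deterministic polynomial time, a disturbance decoupling design that minimizes a sum, with small integer weights, of the numbers of inputs, outputs and compensator states. It is optimal among all smooth nonlinear time-varying compensators that fix the origin and are scheduled on the current measured parameters. The algorithm finds a minimum cut made of subspaces, a task that is polynomial-time equivalent to computing noncommutative rank. The problem becomes NP-hard without the self-loops, and also when they are unknown constants and the compensator is time-invariant.

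## I. Introduction

The Disturbance Decoupling Problem (DDP) asks for a feedback that makes given target variables insensitive to a disturbance [1]. For given input and output matrices, its static output feedback version (DDPOF) amounts to finding a subspace that is both controlled and conditioned invariant [2]. Its dynamic version amounts to finding a $(C,A,B)$-pair [3]. Subspaces with both invariance properties need not be closed under sum or intersection, and the constructive solutions of the DDPOF in [4], [5] rely on invertibility hypotheses.

Lebon and Altafini [6] turned the DDP into a design problem: how few inputs and outputs suffice in a network? For scalar nodes they gave sufficient conditions in terms of invariant node sets, later applied to power networks in [8]. Lebon, de Vlas, Fichte and Altafini [7] then showed that the best node set for the DDPOF is a minimum cut in a network with three copies of each node.

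Two questions remain. First, node sets give only a sufficient condition, so one would like to know when no controller can beat the cut. Second, the nodes of most networks are subsystems with several states. A cut can then split a subsystem along any of a continuum of subspaces, and the answer of [7] depends on the coordinates chosen inside each subsystem.

This paper answers both questions for networks in which every node, except possibly one, has a self-loop that varies in time. The variation may be arbitrarily small, and it may or may not be measured. The matrices are arbitrary, with no genericity or invertibility hypothesis. Each sensor and actuator may use any direction inside a single node.

1. The least weighted number of inputs, outputs and compensator states equals the least value of a chain of four subspaces (Theorem 2). The minimum is over all smooth compensators that fix the origin and see the current measured parameters, including nonlinear and time-varying ones.
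2. An optimal design is computable in deterministic time polynomial in the size of the data and in the integer weights (Theorem 3). This covers state, static output and dynamic feedback. With a single node no self-loop is needed, so the result applies to every switched or affine parameter-varying system of the form (1) below.
3. For scalar nodes with unmeasured self-loops, the cut of [7] is optimal among all these compensators. For subsystems, our algorithm minimizes that cut over all local coordinates (Corollary 1).
4. The problem is as hard as noncommutative rank. It is NP-hard without self-loops, already for two nodes. With constant unknown self-loops and time-invariant compensators, it is NP-hard already for nodes of dimension two (Theorem 4).

Internal stability is not required, as in [7]. Corollary 2 gives a class of networks for which it costs nothing.

Several ingredients are known. For given inputs and outputs, decoupling under parameter variations is studied in [9]–[12], and the compensator that we synthesize is a scheduled form of Schumacher's [3]. Subspaces that split along a block structure occur in the realization theory of uncertain systems [13]. Murota and Soma [14] use them, through quiver representations, to study network controllability and observability. Polynomial-time algorithms for noncommutative rank are due to [15], [16], and our Proposition 2 adapts a reduction for acyclic quivers from [17]–[19]. What is new is that the design problem is exactly such a quiver problem, together with the lower bound for time-varying compensators and the hardness results.

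## II. Background material

Consider nodes $v_1,\dots,v_N$, where $v_i$ has state space $\mathcal X_i=\mathbb R^{n_i}$. Let $\mathcal X=\bigoplus_i\mathcal X_i=\mathbb R^n$, and let $P_i$ be the coordinate projection onto $\mathcal X_i$. A row or column vector is *local* if it is supported on one node.

**Definition 1 (Local subspace).** A subspace $\mathcal Y\subseteq\mathcal X$ is local if $P_i\mathcal Y\subseteq\mathcal Y$ for all $i$.

Equivalently, $\mathcal Y$ is spanned by local columns, or it is the common kernel of local rows. When all $n_i=1$, the local subspaces are the node sets of [6], [7].

### A. Linear systems over networks of subsystems

The system is

$$
\dot x=\big(A(\theta)+E(\eta)\big)x+Bu+Dw,\qquad y=Cx,\qquad z=Tx,\tag{1}
$$

$$
A(\theta)=A_0+\sum_{l=1}^k\theta_lA_l,\qquad E(\eta)=\sum_{l=1}^q\eta_lE_l .
$$

Here $w$ is the disturbance and $z$ the target. The $m$ columns of $B$ (actuators) and the $p$ rows of $C$ (sensors) are local. The parameter $\theta\in\Theta$ is measured, while $\eta\in H$ is not. The sets $\Theta$ and $H$ contain the origin and span $\mathbb R^k$ and $\mathbb R^q$, respectively. A *parameter signal* is any piecewise constant function of time with values in $\Theta\times H$.

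For instance, $\Theta=\{0,e_1,\dots,e_k\}$ gives a switched system. The case $k=0$, $q=N$, $E_i=P_i$ is called the *self-loop model*. It describes a known network in which each node has an unknown damping.

### B. Noncommutative rank

Let $\mathcal L$ be the span of real matrices $L_1,\dots,L_s$ with $b$ columns. For a subspace $\mathcal Q\subseteq\mathbb R^b$, write $\mathcal L\mathcal Q=\sum_jL_j\mathcal Q$. The noncommutative rank [20] is

$$
\operatorname{ncrk}\mathcal L=\min_{\mathcal Q}\ \big(b-\dim\mathcal Q+\dim\mathcal L\mathcal Q\big).\tag{2}
$$

**Theorem 1 ([16, Thm. 1.5]).** *Given rational $L_1,\dots,L_s$, a deterministic polynomial-time algorithm finds a rational subspace $\mathcal Q$, an integer $d\ge1$ and rational $d\times d$ matrices $Y_j$ such that*

$$
\operatorname{rank}\sum_jL_j\otimes Y_j=d\,\big(b-\dim\mathcal Q+\dim\mathcal L\mathcal Q\big).
$$

The result is stated in [16] for square matrices, and padding with zeros gives the rectangular case. For every real subspace $\mathcal Q'$, the matrix $\sum_jL_j\otimes Y_j$ maps $\mathcal Q'\otimes\mathbb R^d$ into $\mathcal L\mathcal Q'\otimes\mathbb R^d$. Its rank is therefore at most $d(b-\dim\mathcal Q'+\dim\mathcal L\mathcal Q')$. Hence the rational $\mathcal Q$ attains the minimum (2) over all real subspaces.

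### C. Disturbance decoupling with varying parameters

A *compensator of order* $r\ge0$ is a system

$$
\dot\xi=\varphi_\theta(t,\xi,y),\qquad u=\psi_\theta(t,\xi,y),\qquad \xi\in\mathbb R^r.\tag{3}
$$

The maps $\varphi_\theta,\psi_\theta$ are $C^\infty$ and vanish at $(\xi,y)=0$. They may depend on the current value of $\theta$ in any way. A *design* consists of $B$, $C$ and a compensator.

**Problem 1 (DDP).** Find a design such that the closed loop, started from the origin at $t=0$, has $z=0$ on its interval of existence, for every continuous $w$ and every parameter signal.

Such a design is called *feasible*.

## III. Minimal Input/Output/Order DDP

To allow different prices at different nodes, partition the nodes into groups $g$. Let $\Pi_g=\sum_{i\in g}P_i$, and write $\mathcal Y^g=\Pi_g\mathcal Y$. In group $g$, an actuator costs $\alpha_g$ and a sensor costs $\beta_g$. A compensator state costs $\gamma$. All prices are nonnegative integers.

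**Assumption 1.**

- (a) Each $P_i$ lies in $\operatorname{span}\{I,A_1,\dots,A_k,E_1,\dots,E_q\}$.
- (b) Each $\Pi_g$ lies in $\operatorname{span}\{I,E_1,\dots,E_q\}$.

Item (a) holds if all nodes but at most one have their own self-loop parameter, and it is automatic for $N=1$. Item (b) is automatic for a single group. In the self-loop model, each node may form its own group.

**Assumption 2.** The smallest subspace $\mathcal W_0$ that contains $\operatorname{Im}D$ and is invariant under all $E_l$ lies in $\ker T$.

Lemma 1 will show that no feasible design exists without Assumption 2.

**Problem 2 (Minimal Input/Output/Order DDP).** Find a feasible design that minimizes

$$
J=\sum_g(\alpha_gm_g+\beta_gp_g)+\gamma r,
$$

where $m_g$ and $p_g$ count the actuators and sensors in group $g$. Denote the minimum by $J^*$.

### A. Decoupling flags

The following notion removes $B$ and $C$ from the problem.

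**Definition 2.** A *flag* is a chain of subspaces $\mathcal U\subseteq\mathcal S\subseteq\mathcal V\subseteq\mathcal Z$ of $\mathcal X$ such that

- (a) $\operatorname{Im}D\subseteq\mathcal S$ and $\mathcal V\subseteq\ker T$;
- (b) $A_l\mathcal U\subseteq\mathcal S$ and $A_l\mathcal V\subseteq\mathcal Z$ for $l=0,\dots,k$;
- (c) $E_l\mathcal V\subseteq\mathcal S$ for $l=1,\dots,q$;
- (d) $\mathcal U$ and $\mathcal Z$ are local.

The disturbance will be confined to $\mathcal V$. The sensors read $\mathcal S/\mathcal U$, the compensator stores $\mathcal V/\mathcal S$, and the actuators cancel $\mathcal Z/\mathcal V$.

The subspaces $\mathcal S$ and $\mathcal V$ need not be local. By (c), however, they are invariant under all $E_l$. Under Assumption 1, each of the four subspaces is thus the direct sum of its group components. The *value* of the flag is

$$
\sum_g\Big(\alpha_g\dim(\mathcal Z^g/\mathcal V^g)+\beta_g\dim(\mathcal S^g/\mathcal U^g)\Big)+\gamma\dim(\mathcal V/\mathcal S).\tag{4}
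$$

Under Assumption 2 a flag exists, namely $(0,\mathcal W_0,\mathcal W_0,\mathcal X)$.

**Theorem 2.** *Under Assumptions 1 and 2, $J^*$ is the least value of a flag. It is attained by a linear compensator whose matrices are affine in $\theta$ and do not depend explicitly on time.*

The theorem follows from Proposition 1 and Lemma 2 below. We begin with the synthesis. Given a flag, make these choices.

- In each group, extend a basis of $\mathcal V^g$ to a basis of $\mathcal Z^g$ by local vectors, which is possible because $\mathcal Z$ is local. The added vectors are the columns of $B$. Thus $\mathcal Z=\mathcal V\oplus\operatorname{Im}B$, and there is $\Lambda$ with $\Lambda\mathcal V=0$ and $\Lambda B=I$.
- In each group, pick $\dim(\mathcal S^g/\mathcal U^g)$ local rows that vanish on $\mathcal U$ and are independent on $\mathcal S^g$, which is possible because $\mathcal U$ is local. They are the rows of $C$. Thus $\mathcal S\cap\ker C=\mathcal U$.
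- Let $r=\dim(\mathcal V/\mathcal S)$, and pick $R\in\mathbb R^{r\times n}$ with $\mathcal V\cap\ker R=\mathcal S$.

The map $x\mapsto(Cx,Rx)$ on $\mathcal V$ has kernel $\mathcal U$, so by dimension it is onto $\mathbb R^{p+r}$. Let $K:\mathbb R^{p+r}\to\mathcal V$ be a right inverse.

**Proposition 1.** *Under Assumption 1, these $B$ and $C$, with the compensator*

$$
\hat x=K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad u=-\Lambda A(\theta)\hat x,\qquad \dot\xi=R(I-B\Lambda)A(\theta)\hat x,\tag{5}
$$

*form a feasible design whose cost is the value of the flag.*

*Proof.* The cost is (4) by construction. We show that the subspace $\{(x,Rx):x\in\mathcal V\}$, on which $z=0$, is invariant for the closed loop.

At a point of this subspace, $\hat x-x\in\mathcal U$. Hence $A(\theta)(\hat x-x)\in\mathcal S\subseteq\ker\Lambda\cap\ker R$, and $\hat x$ may be replaced by $x$ in the formulas for $u$ and $\dot\xi$. This gives

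$$
\dot x=(I-B\Lambda)A(\theta)x+E(\eta)x+Dw .
$$

The first term lies in $\mathcal V$, because $A(\theta)x\in\mathcal Z$ and $(I-B\Lambda)\mathcal Z=\mathcal V$. The other two lie in $\mathcal S\subseteq\ker R$. Therefore $\dot x\in\mathcal V$ and $R\dot x=\dot\xi$. ∎

For a node set and $r=0$, (5) reduces to the friend $G=B^\top AC^\top$ of [6].

### B. From a feasible design to a flag

A time-varying compensator may confine the disturbance to a moving subspace. A *section* of a moving subspace $\mathcal Y(t)$ is a smooth function $x(t)\in\mathcal Y(t)$. The next lemma uses neither assumption.

**Lemma 1.** *For every feasible design there is an open time interval carrying smooth families $\mathcal U(t)\subseteq\mathcal S(t)\subseteq\mathcal V(t)\subseteq\mathcal Z(t)$, of constant dimensions, such that:*

- *(i) $\mathcal U=\mathcal S\cap\ker C$, $\mathcal Z=\mathcal V+\operatorname{Im}B$ and $\dim(\mathcal V/\mathcal S)\le r$;*
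- *(ii) at each time, items (a) and (c) of Definition 2 hold, and item (b) holds for $l\ge1$;*
- *(iii) the map $x\mapsto A_0x-\dot x$ takes sections of $\mathcal U$ to sections of $\mathcal S$, and sections of $\mathcal V$ to sections of $\mathcal Z$.*

*Proof.* Linearizing the closed loop at the origin gives

$$
M_{\theta,\eta}(t)=\begin{bmatrix}A(\theta)+E(\eta)-BG_\theta(t)C&BN_\theta(t)\\ O_\theta(t)C&F_\theta(t)\end{bmatrix},\qquad D_e=\begin{bmatrix}D\\0\end{bmatrix},\qquad T_e=\begin{bmatrix}T&0\end{bmatrix},
$$

with all blocks smooth in $t$. Let $\Phi_\rho$ be the transition matrix for the parameter signal $\rho$. Apply the disturbance $\lambda w$ on a compact interval, and differentiate $z=0$ at $\lambda=0$. Since $w$ is arbitrary, we obtain $T_e\Phi_\rho(t,s)D_e=0$ for $0\le s\le t$.

Let $\mathcal W(t)$ be the sum of the spaces $\Phi_\rho(t,s)\operatorname{Im}D_e$ over all $\rho$ and all $s\in[0,t]$. Then $\operatorname{Im}D_e\subseteq\mathcal W(t)\subseteq\ker T_e$. Signals can be concatenated, so

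$$
\Phi_\rho(t',t)\mathcal W(t)\subseteq\mathcal W(t')\qquad(t'\ge t).
$$

Hence $\dim\mathcal W(t)$ is nondecreasing. It is constant from some time on, and from then on these inclusions are equalities.

For each fixed $(\theta,\eta)$, the family $\mathcal W(t)$ then has a smooth basis matrix $W(t)$ with $\dot W=M_{\theta,\eta}W$. Every section $\zeta=Wc$ therefore satisfies

$$
M_{\theta,\eta}\zeta-\dot\zeta=-W\dot c\in\mathcal W.\tag{6}
$$

Let $\mathcal V(t)$ be the projection of $\mathcal W(t)$ onto $\mathcal X$, let $\mathcal S(t)=\{x:(x,0)\in\mathcal W(t)\}$, and define $\mathcal U,\mathcal Z$ by (i). Then $\dim\mathcal V\le\dim\mathcal W\le\dim\mathcal S+r$, and item (a) holds. The four families are obtained from images and kernels of finitely many smooth matrices. On some open interval all these matrices have constant rank. There the families are smooth, and every section of $\mathcal V$ lifts to a section of $\mathcal W$.

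Now use (6) with $\eta=0$. For a lifted section $x$ of $\mathcal V$, its first component gives $A(\theta)x-\dot x\in\mathcal Z$. For a section $x$ of $\mathcal U$ and $\zeta=(x,0)$, it gives $(A(\theta)x-\dot x,0)\in\mathcal W$. Taking $\theta=0$ proves (iii). Subtracting the case $\theta=0$ proves item (b) for $l\ge1$, because $\Theta$ spans $\mathbb R^k$.

Finally, subtracting (6) for $(0,0)$ from (6) for $(0,\eta)$ gives $(E(\eta)x,0)\in\mathcal W$ for all $x\in\mathcal V$. Since $H$ spans $\mathbb R^q$, item (c) follows. ∎

Freezing time does not give a flag, because of the derivative in (iii). We instead extract many flags from Taylor expansions and average their values.

**Lemma 2.** *Under Assumption 1, if a feasible design has cost $J$, then some flag has value at most $J$.*

*Proof.* Take the families of Lemma 1.

*Step 1: locality and cost.* Fix a time. Each of $I,A_1,\dots,A_k,E_1,\dots,E_q$ maps $\mathcal U$ into $\mathcal S$ and $\mathcal V$ into $\mathcal Z$. By Assumption 1(a), so does each $P_i$. Since $\ker C$ and $\operatorname{Im}B$ are local, (i) shows that $\mathcal U$ and $\mathcal Z$ are local.

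By Assumption 1(b), $\mathcal S$ and $\mathcal V$ split along the groups. Thus $\mathcal Z^g=\mathcal V^g+\Pi_g\operatorname{Im}B$ and $\mathcal U^g=\mathcal S^g\cap\ker C$, which gives

$$
\dim(\mathcal Z^g/\mathcal V^g)\le m_g,\qquad \dim(\mathcal S^g/\mathcal U^g)\le p_g .
$$

Shrink the interval so that all group components have constant dimension. Then (4) is a constant $c\le J$ on it. Shift time so that the interval contains $0$.

*Step 2: polynomials.* Fix an integer $\kappa\ge3$. For one of the four families $\mathcal Y$ and for $j\le\kappa$, let $\mathcal Y[j]$ be the space of $\mathcal X$-valued polynomials of degree less than $\kappa$ that agree with a section of $\mathcal Y$ up to $O(t^j)$. Set

$$
\mathbf U=\mathcal U[\kappa],\qquad \mathbf S=\mathcal S[\kappa-1],\qquad \mathbf V=\mathcal V[\kappa-1],\qquad \mathbf Z=\mathcal Z[\kappa-2].
$$

These spaces are nested and split along the groups. The pointwise inclusions under the constant matrices $P_i$, $E_l$ and $A_l$ ($l\ge1$) pass to them. Differentiation loses one order of agreement, so by (iii) the map $x\mapsto A_0x-\dot x$ takes $\mathbf U$ into $\mathbf S$ and $\mathbf V$ into $\mathbf Z$.

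Writing sections in a smooth basis of $\mathcal Y^g$ shows that their first $j$ Taylor coefficients form a space of dimension $j\dim\mathcal Y^g$. The other $\kappa-j\le2$ coefficients of the polynomial are free. Hence, for each of the four spaces $\mathbf Y$,

$$
\dim\Pi_g\mathbf Y=\kappa\dim\mathcal Y^g+O(1)\qquad(\kappa\to\infty).\tag{7}
$$

*Step 3: leading coefficients.* For $0\le h<\kappa$, let $\mathcal Y_h\subseteq\mathcal X$ consist of the coefficients of $t^h$ in the polynomials of $\mathbf Y$ of degree at most $h$. Filtering by degree gives

$$
\sum_{h=0}^{\kappa-1}\dim\mathcal Y_h^g=\dim\Pi_g\mathbf Y.\tag{8}
$$

We claim that $(\mathcal U_h,\mathcal S_h,\mathcal V_h,\mathcal Z_h)$ is a flag for each $h\le\kappa-2$.

- Nestedness and all inclusions under constant matrices are inherited from Step 2.
- If $x$ has degree at most $h$, then $\dot x$ does not contribute to the coefficient of $t^h$. Hence $A_0\mathcal U_h\subseteq\mathcal S_h$ and $A_0\mathcal V_h\subseteq\mathcal Z_h$.
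- We have $t^h\operatorname{Im}D\subseteq\mathbf S$, so $\operatorname{Im}D\subseteq\mathcal S_h$.
- If $x\in\mathbf V$ has degree at most $\kappa-2$, then $Tx=O(t^{\kappa-1})$ forces $Tx=0$. Hence $\mathcal V_h\subseteq\ker T$.

This proves the claim. The remaining chain, with $h=\kappa-1$, is nested, so (4) is nonnegative for it. By (7) and (8), the values of the $\kappa-1$ flags add up to at most $\kappa c+O(1)$. The least value of a flag is therefore at most $(\kappa c+O(1))/(\kappa-1)$. Letting $\kappa\to\infty$ completes the proof. ∎

**Remark 1.** For time-invariant compensators, arbitrarily rare parameter changes already force the cost $J^*$. Suppose decoupling is required only for signals with dwell time at least $\tau$. The linearized closed loop then satisfies $T_ee^{M_\ell t_\ell}\cdots e^{M_1t_1}D_e=0$ for every sequence of its modes $M_j$ and all $t_j>\tau$. By analyticity this holds for all $t_j$, so the linearized design is feasible for Problem 1.

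### C. Node sets and stability

Fix a basis of local vectors, and regard its $n$ coordinates as scalar nodes of the digraph of $A_0$. For a set $\mathcal W$ of these nodes, let $\partial_-\mathcal W$ and $\partial_+\mathcal W$ be the sets of tails and heads of the edges leaving $\mathcal W$. The algorithm of [7] minimizes $|\partial_-\mathcal W|+|\partial_+\mathcal W|$ subject to $\operatorname{Im}D\subseteq\mathcal W\subseteq\ker T$.

**Corollary 1.** *Consider the self-loop model with $\alpha_g=\beta_g=1$, under Assumption 2. For every $\gamma$, the cost $J^*$ is the minimum of the cut value of [7] over all bases of local vectors. In particular, for scalar nodes, no compensator (3) uses fewer inputs and outputs in total than the static solution of [7].*

*Proof.* In any such basis, a feasible node set gives the flag $(\mathcal W\setminus\partial_-\mathcal W,\ \mathcal W,\ \mathcal W,\ \mathcal W\cup\partial_+\mathcal W)$, of value $|\partial_-\mathcal W|+|\partial_+\mathcal W|$.

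Conversely, in any flag, $P_i\mathcal V\subseteq\mathcal S$ for all $i$ implies that $\mathcal S=\mathcal V$ is local. Choose a basis of local vectors adapted to $\mathcal U\subseteq\mathcal V\subseteq\mathcal Z$. Then $\mathcal V$ is a feasible node set with $\partial_-\mathcal V\subseteq\mathcal V\setminus\mathcal U$ and $\partial_+\mathcal V\subseteq\mathcal Z\setminus\mathcal V$.

For scalar nodes, all bases of local vectors give the same digraph. ∎

**Corollary 2.** *In addition to Assumptions 1 and 2, suppose that $\Theta$ and $H$ are bounded and that each $P_i\in\operatorname{span}\{I,E_1,\dots,E_q\}$. Suppose also that there are a block-diagonal $\Sigma\succ0$ and $c>0$ with $M^\top\Sigma+\Sigma M\preceq-c\Sigma$ for all $M=A(\theta)+E(\eta)$. Then $J^*$ is attained by a design whose closed loop is exponentially stable, uniformly in the parameter signal.*

*Proof.* After a block-diagonal change of coordinates, $\Sigma=I$. All four subspaces of an optimal flag are now local. Let the columns of $C^\top$, $R^\top$ and $B$ be orthonormal local bases of $\mathcal S\cap\mathcal U^\perp$, $\mathcal V\cap\mathcal S^\perp$ and $\mathcal Z\cap\mathcal V^\perp$. Use (5) with $\Lambda=B^\top$ and $K=[\,C^\top\ R^\top]$.

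Let $Q_{\mathcal S},Q_{\mathcal V}$ be the orthogonal projections onto $\mathcal S,\mathcal V$, and set

$$
e=(I-Q_{\mathcal S})x-R^\top\xi,\qquad v=Q_{\mathcal V}x .
$$

These determine the state, since $x=v+(I-Q_{\mathcal V})e$ and $\xi=R(x-e)$. We have $x-\hat x-e\in\mathcal U$, $M\mathcal U\subseteq\mathcal S$ and $E(\eta)\hat x\in\mathcal S$. Moreover, $A(\theta)\hat x\in\mathcal Z$, where $I-Q_{\mathcal S}$ agrees with $BB^\top+R^\top R$. For $w=0$ it follows that

$$
\dot e=(I-Q_{\mathcal S})M(x-\hat x)=(I-Q_{\mathcal S})Me,\qquad \dot v=Q_{\mathcal V}Mv+Q_{\mathcal V}M(I-Q_{\mathcal V})e .
$$

Since $e\perp\mathcal S$, we get $\frac{d}{dt}|e|^2=2e^\top Me\le-c|e|^2$. The same estimate holds for the unforced equation of $v$. The closed loop is thus a cascade of two uniformly exponentially stable systems with bounded coupling. ∎

## IV. Solving the minimal input/output/order DDP

Flags are closed under componentwise sum and intersection, and (4) is linear in their dimensions. This is what allows the cut of [7] to be carried from node sets to subspaces. From now on, all data are rational.

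### A. A min-cut algorithm over subspaces

The extended network $\overline{\mathcal G}$ is a digraph in which loops and parallel edges are allowed. Each node $a$ has a vector space $\mathcal Y_a$, an integer weight $\omega_a$, and two subspaces $\mathcal D_a,\mathcal K_a\subseteq\mathcal Y_a$. Each edge $a\to b$ carries a linear map $\mathcal Y_a\to\mathcal Y_b$.

A *cut* is a family of subspaces $\mathcal D_a\subseteq\mathcal R_a\subseteq\mathcal K_a$ such that every edge $a\to b$ maps $\mathcal R_a$ into $\mathcal R_b$. Its value is $\sum_a\omega_a\dim\mathcal R_a$. The subspace $\mathcal R_a$ is the part of node $a$ on the source side.

**Algorithm 1: DDP by a minimum cut over subspaces.**

1. Construct $\overline{\mathcal G}$ by Algorithm 2.
2. Find a minimum cut by Algorithm 3.
3. Let $\mathcal U,\mathcal S,\mathcal V,\mathcal Z$ be the direct sums over $g$ of its subspaces at the nodes $\mathsf U_g,\mathsf S_g,\mathsf V_g,\mathsf Z_g$.
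4. Return $B$, $C$ and the compensator (5) for this flag.

**Algorithm 2: Construction of $\overline{\mathcal G}$.**

1. For each group $g$, create nodes $\mathsf U_g,\mathsf S_g,\mathsf V_g,\mathsf Z_g$, each with the space $\mathcal X^g$. Give them the weights $-\beta_g$, $\beta_g-\gamma$, $\gamma-\alpha_g$ and $\alpha_g$, respectively.
2. Add edges $\mathsf U_g\to\mathsf S_g\to\mathsf V_g\to\mathsf Z_g$ carrying the identity.
3. For all groups $g,g'$ and $l=0,\dots,k$, add edges $\mathsf U_g\to\mathsf S_{g'}$ and $\mathsf V_g\to\mathsf Z_{g'}$ carrying $\Pi_{g'}A_l\Pi_g$.
4. For all groups $g,g'$ and $l=1,\dots,q$, add an edge $\mathsf V_g\to\mathsf S_{g'}$ carrying $\Pi_{g'}E_l\Pi_g$.
5. For each $i\in g$, add loops carrying $P_i$ at $\mathsf U_g$ and at $\mathsf Z_g$.
6. Set $\mathcal D_{\mathsf S_g}=\Pi_g\operatorname{Im}D$ and $\mathcal K_{\mathsf V_g}=\mathcal X^g\cap\ker T$. All other $\mathcal D_a$ are zero, and all other $\mathcal K_a$ equal $\mathcal Y_a$.

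**Algorithm 3: Minimum cut of $\overline{\mathcal G}$.**

1. For all nodes $a,b$, compute the span $\mathcal P_{ba}$ of the products of edge maps along walks from $a$ to $b$. The empty walk gives the identity.
2. Compute
$$
\mathcal R^{\min}_b=\sum_a\mathcal P_{ba}\mathcal D_a,\qquad \mathcal R^{\max}_a=\{x\in\mathcal Y_a:\mathcal P_{ba}x\subseteq\mathcal K_b\text{ for all }b\}.
$$
3. With exponents denoting direct sums of copies, form
$$
\mathcal E_-=\bigoplus_{\omega_a<0}(\mathcal R_a^{\max})^{|\omega_a|},\qquad \mathcal E_+=\bigoplus_{\omega_b>0}(\mathcal Y_b/\mathcal R_b^{\min})^{\omega_b}.
$$
Let $\mathcal L$ be spanned by all maps $\mathcal E_-\to\mathcal E_+$ that read one copy of some $\mathcal R_a^{\max}$, apply an element of $\mathcal P_{ba}$, and write the result into one copy of $\mathcal Y_b/\mathcal R_b^{\min}$.
4. Use Theorem 1 to find a subspace $\mathcal Q\subseteq\mathcal E_-$ attaining (2). Let $\mathcal Q_a\subseteq\mathcal R_a^{\max}$ be the sum of its projections onto the copies of $\mathcal R_a^{\max}$.
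5. Return $\mathcal R_b=\mathcal R_b^{\min}+\sum_{\omega_a<0}\mathcal P_{ba}\mathcal Q_a$.

Step 3 is the reduction used for acyclic quivers in [17]–[19]. We give a direct proof, since $\overline{\mathcal G}$ has cycles and the bounds $\mathcal D_a,\mathcal K_a$.

**Proposition 2.** *If $\overline{\mathcal G}$ has a cut, then Algorithm 3 returns a minimum cut. Its value is $J_0+\operatorname{ncrk}\mathcal L$, where*

$$
J_0=\sum_{\omega_b>0}\omega_b\dim\mathcal R_b^{\min}-\dim\mathcal E_- .
$$

*Proof.* The families $\mathcal R^{\min}$ and $\mathcal R^{\max}$ are closed under the edge maps, and every cut lies between them. Since a cut exists, both are cuts.

Let $\mathcal R'$ be any cut, and put $\mathcal Q'=\bigoplus_{\omega_a<0}(\mathcal R'_a)^{|\omega_a|}\subseteq\mathcal E_-$. Then $\mathcal L\mathcal Q'\subseteq\bigoplus_{\omega_b>0}(\mathcal R'_b/\mathcal R_b^{\min})^{\omega_b}$. Therefore

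$$
\sum_a\omega_a\dim\mathcal R'_a\ \ge\ J_0+\dim\mathcal E_--\dim\mathcal Q'+\dim\mathcal L\mathcal Q'\ \ge\ J_0+\operatorname{ncrk}\mathcal L .
$$

The returned family $\mathcal R$ is closed under the edge maps and lies between $\mathcal R^{\min}$ and $\mathcal R^{\max}$, so it is a cut. Since $\mathcal R_a\supseteq\mathcal Q_a$ for $\omega_a<0$, we have $\sum_{\omega_a<0}|\omega_a|\dim\mathcal R_a\ge\dim\mathcal Q$. The generators of $\mathcal L$ connect every copy in $\mathcal E_-$ to every copy in $\mathcal E_+$, so

$$
\mathcal L\mathcal Q=\bigoplus_{\omega_b>0}(\mathcal R_b/\mathcal R_b^{\min})^{\omega_b}.
$$

The value of $\mathcal R$ is thus at most $J_0+\dim\mathcal E_--\dim\mathcal Q+\dim\mathcal L\mathcal Q=J_0+\operatorname{ncrk}\mathcal L$. ∎

### B. Optimality

**Theorem 3.** *Under Assumptions 1 and 2, for rational data, Algorithms 1–3 return an optimal solution of Problem 2, with rational matrices. They run in deterministic time polynomial in the bit size of the data and in the largest price. If $L_1,\dots,L_s$ span the space $\mathcal L$ of Algorithm 3, then*

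$$
J^*=J_0+\max_{d\ge1}\ \max_{Y_j\in\mathbb R^{d\times d}}\ \frac1d\operatorname{rank}\sum_jL_j\otimes Y_j .\tag{9}
$$

*Proof.* Every flag is the direct sum of its group components. For such direct sums, steps 2–6 of Algorithm 2 express exactly the nestedness and items (b), (c), (d) and (a) of Definition 2. Flags and cuts are therefore in bijection. By step 1, the bijection preserves values.

A cut exists by Assumption 2, so Proposition 2 yields a flag of least value. By Proposition 1 and Theorem 2, the returned design is optimal. Formula (9) follows from Theorem 1 and the rank bound stated after it.

It remains to bound the running time. The spaces $\mathcal Y_a$ have total dimension $4n$. To compute the $\mathcal P_{ba}$, start from the identities and repeatedly multiply a retained product by an edge map. Retain the result only if it is independent of the retained products with the same endpoints. At most $16n^2$ products are retained, each with at most $16n^2$ factors, so their bit sizes are polynomial.

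Let $\bar\omega$ be the largest price. Then $|\omega_a|\le\bar\omega$, so $\dim\mathcal E_\pm\le4n\bar\omega$, and $\mathcal L$ has at most $16n^2\bar\omega^2$ generators. Theorem 1 is used once, on an input of polynomial size. The other steps, including the choice of $B,C,R,\Lambda,K$, are Gaussian eliminations over $\mathbb Q$. ∎

Formula (9) is the max-flow side of the problem: the matrices $Y_j$ certify that no cheaper design exists.

**Remark 2.** Take a single group. The prices $(\alpha,\beta,\gamma)=(1,1,n+1)$ give the minimal input/output cardinality DDPOF, because the static flag $(0,\mathcal W_0,\mathcal W_0,\mathcal X)$ has value $n$. The prices $(1,1,0)$ give the dynamic feedback problem, and $(1,0,0)$ give the state feedback problem. The prices $(n+1,n+1,1)$ give the least compensator order among the designs with the fewest inputs and outputs. All four problems are solved in polynomial time.

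## V. Limits of tractability

**Theorem 4.** *Let $\alpha_g=\beta_g=1$, and let $\gamma$ be arbitrary.*

- *(a) Computing noncommutative rank reduces in polynomial time to computing $J^*$ in the self-loop model.*
- *(b) In the self-loop model with $H=[-\varepsilon,\varepsilon]^N$, $\varepsilon>0$, allow only constant parameter signals and time-invariant compensators. For scalar nodes the optimum is still $J^*$. For nodes of dimension at most two, computing it is NP-hard.*
- *(c) Without Assumption 1(a), computing $J^*$ is NP-hard, already for $N=2$ and $k=0$.*

*Proof of (a).* Let $L_1,\dots,L_s$ be $b\times b$ matrices spanning $\mathcal L$. Take nodes $o,a,a',t$ and relay nodes $(j,h)$ for $j\le s$ and $h\le2b+1$, all of dimension $b$. The edges $o\to a$, $a\to(j,h)$ and $a'\to t$ carry the identity, and $(j,h)\to a'$ carries $L_j$. All states of $o$ are disturbed, and all states of $t$ are targets.

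In a flag, $\mathcal S=\mathcal V$ is local, and the value is $\dim\mathcal Z-\dim\mathcal U$. With subscripts denoting node components, $\mathcal V_o=\mathbb R^b$ and $\mathcal V_t=0$.

Given $\mathcal Q$, put $\mathcal Q$ at $a$ and at all relays, and put $\mathcal L\mathcal Q$ at $a'$. Let $\mathcal U$ and $\mathcal Z$ agree with this $\mathcal V$, except that $\mathcal U_o=\mathcal Q$, $\mathcal U_{a'}=0$, $\mathcal Z_a=\mathbb R^b$ and $\mathcal Z_t=\mathcal L\mathcal Q$. This is a flag of value $2(b-\dim\mathcal Q+\dim\mathcal L\mathcal Q)$. Hence $J^*\le2\operatorname{ncrk}\mathcal L\le2b$.

In an optimal flag, each $j$ therefore has a relay at which $\mathcal U$ and $\mathcal Z$ coincide. This forces $L_j\mathcal V_a\subseteq\mathcal V_{a'}$. The nodes $o$ and $a$ each contribute at least $b-\dim\mathcal V_a$ to the value. The nodes $a'$ and $t$ each contribute at least $\dim\mathcal V_{a'}\ge\dim\mathcal L\mathcal V_a$. Thus $J^*=2\operatorname{ncrk}\mathcal L$. ∎

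*Proof of (b).* Linearize a compensator that decouples for all constant $\eta$. Let $-G$ be its feedthrough, and put $M=A_0-BGC$. The closed-loop transfer function is rational in $s_0=1/s$ and $s_i=1/(s-\eta_i)$. These variables fill an open set, so it vanishes identically in them. Expanding at the origin and setting $s_0=0$ gives

$$
\sum_{\ell\ge0}T\Omega(M\Omega)^\ell D=0,\qquad\Omega=\sum_{i=1}^N s_iP_i.\tag{10}
$$

Conversely, (10) says that $u=-Gy$ decouples for all constant $\eta$. The coefficient in (10) of a product of distinct variables is the sum of $TP_{i_\ell}M\cdots MP_{i_0}D$ over all orderings of the corresponding nodes.

Suppose first that the nodes are scalar, and that the digraph of $M$ has a path from a disturbed node to a target node. A shortest such path is the only ordering of its nodes that contributes to its coefficient, which contradicts (10). Hence there is no such path, and $u=-Gy$ decouples for all parameter signals. The optimum is therefore $J^*$.

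For hardness, let $\Gamma$ be a graph on $\{1,\dots,\nu\}$ without isolated vertices. Let $\operatorname{oct}\Gamma$ be the least number of vertices whose removal makes $\Gamma$ bipartite. Computing it is NP-hard [21].

Take a scalar disturbed node $o$ and a scalar target $t$. For each vertex $a$, take a node $a$ and relay nodes $(a,j)$, $j\le2\nu+1$. Each of these has two coordinates, marked $'$ and $''$. The nonzero entries of $A_0$ equal $1$ and correspond to the edges

$$
o\to(a,j)'\to a',\qquad a''\to(a,j)''\to t,\qquad a'\to b''\quad(\{a,b\}\text{ an edge of }\Gamma,\ a<b).
$$

We show that the optimum is $\nu+\operatorname{oct}\Gamma$.

*Upper bound.* Remove $\operatorname{oct}\Gamma$ vertices and properly two-colour the rest. Put a sensor on $a'$ for the first colour, an actuator on $a''$ for the second, and both for each removed vertex. Every edge of $\Gamma$ has an orientation $(a,b)$ with a sensor at $a$ and an actuator at $b$. Choose one, and give $BGC$ the entry $1$ in position $(b'',a')$.

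The matrix $(M_{b''a'})_{a,b}$ is then skew-symmetric. With $\sigma_a=s_a\sum_js_{(a,j)}$, the left side of (10) is

$$
s_os_t\sum_{a,b}M_{b''a'}\sigma_a\sigma_b=0 .
$$

*Lower bound.* An optimal design has $m+p\le2\nu$. Hence each vertex $a$ has a relay $\bar a$ with no sensor and no actuator, and the rows and columns of $M$ at $\bar a$ are those of $A_0$. In a contributing ordering, $\bar a$ can occur only within $o,\bar a,a$ or within $a,\bar a,t$.

For an edge $\{a,b\}$, the coefficient of $s_os_{\bar a}s_as_bs_{\bar b}s_t$ in (10) is therefore $M_{b''a'}+M_{a''b'}$. The same sum for $A_0$ is $1$. Hence one endpoint of the edge has a sensor and the other has an actuator.

It follows that every vertex has a device. Moreover, the vertices having only one type of device are properly two-coloured by that type. At least $\operatorname{oct}\Gamma$ vertices thus have both types, and $m+p\ge\nu+\operatorname{oct}\Gamma$. ∎

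*Proof of (c).* We reduce from vertex cover, which is NP-hard. Let $\Gamma$ have vertex cover number $\operatorname{vc}\Gamma$, and let $\mathcal F$ contain two copies of each of its edges. Take a basis of $\mathcal X$ consisting of $c_a,t_a$ for each vertex $a$, and of $d_e,f_e,w_{e,a},w_{e,b}$ for each $e=\{a,b\}\in\mathcal F$. Define the system as follows.

- $\mathcal X_1$ is spanned by all $c_a$, $t_a$, $d_e$, $f_e+w_{e,a}$ and $f_e+w_{e,b}$. The space $\mathcal X_2$ is spanned by all $w_{e,a}+w_{e,b}$. Thus $P_1f_e$ and $P_2f_e$ are both nonzero.
- $A_0$ maps $d_e\mapsto f_e$ and $c_a\mapsto t_a$, and it annihilates the other basis vectors.
- $\operatorname{Im}D$ is spanned by the $d_e$, and $T$ reads the coordinates $f_e$ and $t_a$.
- The $E_l$ are all rank-one coordinate projections of this basis, together with the matrix units $w_{e,a}\mapsto c_a$.

We show that $J^*=2|\mathcal F|+2\operatorname{vc}\Gamma$.

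*Upper bound.* Let $\mathcal C$ be a minimum vertex cover. Let $\mathcal V$ be spanned by all $d_e$, and by all $c_a,w_{e,a}$ with $a\in\mathcal C$. Feed back each coordinate $c_a$, $a\in\mathcal C$, along $-t_a$. Feed back each coordinate $d_e$ along $-(f_e+w_{e,a})$, where $a\in e\cap\mathcal C$. These $2|\mathcal F|+2|\mathcal C|$ devices are local. They make $\mathcal V$ invariant for all $\eta$, and $\operatorname{Im}D\subseteq\mathcal V\subseteq\ker T$.

*Lower bound.* Apply Lemma 1 to a feasible design. The coordinate projections force $\mathcal S(t)=\mathcal V(t)$ to be spanned by basis vectors, so by continuity it is a constant subspace $\mathcal V$. It contains every $d_e$, and no $f_e$ or $t_a$. By (iii),

$$
A_0(\mathcal V\cap\ker C)\subseteq\mathcal V,\qquad A_0\mathcal V\subseteq\mathcal V+\operatorname{Im}B .
$$

Let $\mathcal C=\{a:c_a\in\mathcal V\}$, and let $\mathcal F_0$ be the set of $e\in\mathcal F$ with no endpoint in $\mathcal C$. The map $\mathcal V\to\mathcal X/\mathcal V$ induced by $A_0$ has rank $|\mathcal F|+|\mathcal C|$ and vanishes on $\mathcal V\cap\ker C$. Hence $p\ge|\mathcal F|+|\mathcal C|$.

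Let $\Pi$ be the coordinate projection onto the span of $f_e,w_{e,a},w_{e,b}$ over $e\in\mathcal F_0$. It commutes with $P_1$. It also annihilates $\mathcal V$, because $w_{e,a}\in\mathcal V$ implies $c_a\in\mathcal V$. Hence $\Pi\operatorname{Im}B$ is local and contains each $f_e$, $e\in\mathcal F_0$, so its dimension is at least $2|\mathcal F_0|$.

On $(\mathcal V+\operatorname{Im}B)/\mathcal V$, the kernel of $\Pi$ contains the independent classes of $f_e$ for $e\notin\mathcal F_0$ and of $t_a$ for $a\in\mathcal C$. Therefore $m\ge|\mathcal F|+|\mathcal F_0|+|\mathcal C|$.

Adding to $\mathcal C$ one endpoint of each of the $|\mathcal F_0|/2$ uncovered edges gives a vertex cover. Thus

$$
m+p\ge2|\mathcal F|+2|\mathcal C|+|\mathcal F_0|\ge2|\mathcal F|+2\operatorname{vc}\Gamma .\qquad∎
$$

**Remark 3.** With constant self-loops the variables $s_i$ commute, so two routes that visit the same subsystems in different orders can cancel. Time variation rules out this source of cancellation, which explains the appearance of noncommutative rank. Robust performance analysis shows a similar contrast: a convex test is exact for slowly varying uncertainty [22], while the problem for constant real uncertainty is NP-hard [23].

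## VI. Numerical Example

**Example 1.** Consider the self-loop model with five nodes of dimension three and unit prices. All states of $v_1$ are disturbed, and all states of $v_5$ are targets. The edges $v_1\to v_2$, $v_2\to v_3$ and $v_4\to v_5$ carry the identity. The edges $v_2\to v_4$ and $v_3\to v_4$ carry, respectively,

$$
M_1=\begin{bmatrix}2&1&1\\1&0&0\\1&0&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&1&0\\1&2&1\\0&1&0\end{bmatrix}.
$$

The digraph on the 15 scalar states has three disjoint paths from disturbances to targets. They use the entries $(M_1)_{31}$, $(M_1)_{13}$ and $(M_2)_{22}$. Each needs its own sensor and actuator in a node-set solution, so the algorithm of [7] returns six devices.

Let $\mathbf 1=(1,1,1)^\top$, $\mathcal Q=\ker\mathbf 1^\top$ and $\mathcal O=\operatorname{span}\{\mathbf 1\}$. Since $M_j=\mathbf 1e_j^\top+e_j\mathbf 1^\top$, both matrices map $\mathcal Q$ into $\mathcal O$. Hence

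$$
\begin{aligned}
\mathcal U&=\mathcal Q\oplus\mathcal Q\oplus\mathcal Q\oplus0\oplus0,\\
\mathcal S=\mathcal V&=\mathbb R^3\oplus\mathcal Q\oplus\mathcal Q\oplus\mathcal O\oplus0,\\
\mathcal Z&=\mathbb R^3\oplus\mathbb R^3\oplus\mathcal Q\oplus\mathcal O\oplus\mathcal O
\end{aligned}
$$

is a flag of value $10-6=4$. Its design measures $y_1=\mathbf 1^\top x_1$ and $y_2=\mathbf 1^\top x_4$. It applies $u_1=-y_1/3$ at $v_2$ and $u_2=-y_2/3$ at $v_5$, both along $\mathbf 1$.

This design is optimal. By Theorem 2 it suffices to compare it with linear time-invariant compensators. At $\eta=0$, the open-loop transfer function $s^{-4}(M_1+s^{-1}M_2)$ has rank two. Feedback changes it by a term of rank at most $\min(m,p)$, so $m\ge2$ and $p\ge2$.

## VII. Conclusions

When all subsystems of a network, except possibly one, have time-varying self-loops, the joint choice of local sensors, local actuators and compensator order for disturbance decoupling is exactly a minimum cut over subspaces. For small integer prices, this cut is computable in polynomial time. Its linear design cannot be improved by any compensator of the form (3).

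The result counts scalar channels whose directions inside a node are free. It does not cover prescribed input and output directions, compensators whose gains depend on the history of the measured parameters, or stabilization beyond Corollary 2.

## References

[1] G. Basile and G. Marro. *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall, 1992.

[2] F. Hamano and K. Furuta. Localization of disturbances and output decomposition in decentralized linear multivariable systems. *Int. J. Control*, 22, 1975.

[3] J. M. Schumacher. Compensator synthesis using $(C,A,B)$-pairs. *IEEE Trans. Automat. Control*, 25, 1980.

[4] B. M. Chen, I. M. Y. Mareels, Y. F. Zheng, and C. Zhang. Solutions to disturbance decoupling problem with constant measurement feedback for linear systems. *Automatica*, 36, 2000.

[5] G. Marro and F. Barbagli. The algebraic output feedback in the light of dual-lattice structures. *Kybernetika*, 35, 1999.

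[6] L. C. G. Lebon and C. Altafini. Geometric control theory over networks: minimal node cardinality disturbance decoupling problems. arXiv:2510.16689.

[7] L. C. G. Lebon, J. de Vlas, J. K. Fichte, and C. Altafini. A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback. arXiv:2610.22735.

[8] L. C. G. Lebon, J. Lindberg, and C. Altafini. Minimal input cardinality disturbance decoupling of coupled oscillators via output feedback with application to power networks. arXiv:2604.14977.

[9] S. P. Bhattacharyya. Generalized controllability, $(A,B)$-invariant subspaces and parameter invariant control. *SIAM J. Algebraic Discrete Methods*, 4, 1983.

[10] B. K. Ghosh. A geometric approach to simultaneous system design: parameter insensitive disturbance decoupling by state and output feedback. In *Modelling, Identification and Robust Control*, pages 471–484. North-Holland, 1986.

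[11] N. Otsuka. Generalized $(C,A,B)$-pairs and parameter insensitive disturbance-rejection problems with dynamic compensator. *IEEE Trans. Automat. Control*, 44, 1999.

[12] E. Yurtseven, W. P. M. H. Heemels, and M. K. Camlibel. Disturbance decoupling of switched linear systems. *Systems Control Lett.*, 61, 2012.

[13] C. L. Beck and J. C. Doyle. A necessary and sufficient minimality condition for uncertain systems. *IEEE Trans. Automat. Control*, 44, 1999.

[14] K. Murota and T. Soma. Quiver semistability and structured Kalman decompositions for networked linear dynamical systems. arXiv:2608.29871.

[15] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: theory and applications. *Found. Comput. Math.*, 20, 2020.

[16] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Comput. Complexity*, 27, 2018. arXiv:1512.03531.

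[17] H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. *Adv. Math.*, 310, 2017.

[18] A. Huszar. Non-commutative rank and stability of quiver representations. arXiv:2111.00039.

[19] Y. Iwamasa, T. Oki, and T. Soma. Algorithmic aspects of semistability of quiver representations. arXiv:2407.06493.

[20] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 52, 2004.

[21] J. M. Lewis and M. Yannakakis. The node-deletion problem for hereditary properties is NP-complete. *J. Comput. System Sci.*, 20, 1980.

[22] K. Poolla and A. Tikku. Robust performance against time-varying structured perturbations. *IEEE Trans. Automat. Control*, 40, 1995.

[23] R. P. Braatz, P. M. Young, J. C. Doyle, and M. Morari. Computational complexity of $\mu$ calculation. *IEEE Trans. Automat. Control*, 39, 1994.
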